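\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\title{Overlapping Windows: Learning Mixtures of Linear Dynamical Systems\\ from Trajectories of Nearly Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi, Liu, Moitra and Yau showed that a jointly non-degenerate mixture of partially observed linear dynamical systems can be learned in polynomial time from trajectories of length $6(s+1)$, where $s$ is the horizon in their assumptions. They noted that length $s$ is necessary. We improve both bounds and show that the right constant is $2$. Under the same assumptions on the systems, our algorithm runs in polynomial time at length $(2+c)(s+1)$ for any fixed $c>0$. At length $2s+3$ it runs in quasi-polynomial time, and in polynomial time for each fixed $s$. At length $2s+1$, for every $s\geq1$, no algorithm has polynomial sample complexity. The algorithm completes a moment tensor that does not fit inside a trajectory, and it tolerates unknown, dependent and heavy-tailed noise. The lower bound holds already for standard Gaussian noise.
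\end{abstract}

\section{Introduction}

We ask how short unlabelled trajectories can be if we still want to learn the linear dynamical systems (LDSs) that produced them. There are $k$ unknown systems, and the $i$-th one follows
\begin{equation}\label{eq:lds}
\begin{split}
x_{t+1}&=A_ix_t+B_iu_t+\omega_t,\\
y_t&=C_ix_t+D_iu_t+z_t .
\end{split}
\end{equation}
The inputs $u_t$ and outputs $y_t$ are visible. The state $x_t$ and the noises $\omega_t,z_t$ are hidden. Each trajectory comes from one randomly chosen system, and we are not told which.

The number of trajectories and their length are different resources. A study can often enrol more patients when it cannot follow any one of them for longer. Chen and Poor \cite{CP22} gave the first efficient algorithms for mixtures of LDSs, assuming that the state is observed and the systems are well separated. Bakshi, Liu, Moitra and Yau \cite{BLMY23b} then treated the model \eqref{eq:lds}. They assume that each system is observable and controllable within $s$ steps, and that the impulse responses up to lag $s$ are robustly linear independent across the systems. They prove that polynomially many trajectories of length $6(s+1)$ suffice, and point out that even a single system needs length $s$.

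\emph{Where between these two lengths does efficient learning become possible?} We show that it happens at about $2s$, so neither bound is tight.

\begin{enumerate}
\item[(1)] For every fixed $c>0$, we learn the mixture in polynomial time from trajectories of length $(2+c)(s+1)$. The algorithm continues to work down to length $2s+3$, where the degree of the polynomial is $O(\log (s+1))$ (Theorem~\ref{thm:main}).

\item[(2)] At length $2s+1$, polynomially many trajectories are not enough, whatever the running time (Theorem~\ref{thm:lower}). This holds for every $s\ge1$. The obstacle comes from the mixture, since in the same model a single system is determined by trajectories of length $s+1$.

\item[(3)] The algorithm needs very little from the noise, which may be biased, dependent across time and different in every component. For accuracy $\eps$ and failure probability $\delta$, the number of trajectories scales as $\eps^{-2}\log(1/\delta)$, in place of the $\mathrm{poly}(1/\eps,1/\delta)$ in \cite{BLMY23b}.
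\end{enumerate}

Both the algorithm and the lower bound come from one phenomenon. The estimator of \cite{BLMY23b} multiplies statistics from three disjoint time windows. In a short trajectory the windows have to overlap, and this creates cross terms. With room for two windows and one more step, the cross terms can be computed recursively and subtracted. With room for fewer than two windows, they can be used to hide one mixture behind another.

\section{Formal Setup and Assumptions}

All systems have state dimension $n$, input dimension $p$ and output dimension $m$. We call the input and output coordinates \emph{channels}. The norm $\|\cdot\|$ of a matrix is its spectral norm, and $\sigma_n$ is its $n$-th singular value.

\begin{definition}[Mixture of LDSs]
A mixture consists of systems $(A_i,B_i,C_i,D_i)$ and weights $w_i>0$, for $i\in[k]$, with $\sum_iw_i=1$. A sample is produced by choosing $i$ with probability $w_i$, running \eqref{eq:lds}, and revealing $(u_t,y_t)$ for $t=0,\dots,\ell-1$. Different samples are independent.
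\end{definition}

Under \emph{standard noise}, which is the model of \cite{BLMY23b}, the vectors $x_0,u_t,\omega_t,z_t$ are independent standard Gaussians. Our lower bound is proved in this model. Our algorithm works under \emph{general noise}, by which we mean only the following.
\begin{itemize}
\item The inputs $u_0,\dots,u_{\ell-1}$ are independent, with mean zero and identity covariance. They are jointly independent of the index $i$, the initial state and the noises.
\item Given $i$, every coordinate of $x_0,u_t,\omega_t,z_t$ has $L^{12}$ norm at most $\nu$.
\end{itemize}
Standard noise is a special case with $\nu=3$.

\subsection{Assumptions for Learnability}

The \emph{Markov parameters} of a system are $X_0=D$ and $X_j=CA^{j-1}B$ for $j\ge1$. We call $j$ the \emph{lag}, and set $X_j=0$ for $j<0$. Let $O_s$ have block rows $C,CA,\dots,CA^{s-1}$, and let $Q_s$ have block columns $B,AB,\dots,A^{s-1}B$. The next two definitions are taken from \cite{BLMY23b}.

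\begin{definition}[Well-Behaved Components]\label{def:well}
A mixture is $(s,\kappa,w_{\min})$-\emph{well-behaved} if all weights are at least $w_{\min}$ and every component satisfies
\[
\|B\|,\|C\|\ge1,\qquad \|A\|,\|B\|,\|C\|,\|D\|\le\kappa,\qquad
\|O_{2s}\|\le\kappa\,\sigma_n(O_s),\qquad \|Q_{2s}\|\le\kappa\,\sigma_n(Q_s).
\]
\end{definition}

\begin{definition}[Joint Non-degeneracy]\label{def:nondeg}
Let $d=(r+1)mp$, and let $g_i\in\R^d$ list the entries of $X_0,\dots,X_r$ for the $i$-th system. The mixture is $(\gamma,r)$-\emph{jointly non-degenerate} if $\|\sum_ic_ig_i\|\ge\gamma\|c\|$ for all $c\in\R^k$.
\end{definition}

The hypotheses of \cite{BLMY23b} are these two conditions with $r=s$. We allow any $1\le r\le s$, and assume $\gamma\le1$ without loss of generality. As in that paper, an estimate $\{\hat w_i,\hat A_i,\hat B_i,\hat C_i,\hat D_i\}_{i\in[k]}$ is \emph{$\eps$-accurate} if, after reordering it, there are invertible matrices $U_i$ with
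\[
\max\big(\|A_i-U_i^{-1}\hat A_iU_i\|,\ \|B_i-U_i^{-1}\hat B_i\|,\ \|C_i-\hat C_iU_i\|,\ \|D_i-\hat D_i\|,\ |w_i-\hat w_i|\big)\le\eps
\]
for all $i$. We collect the size parameters into
\[
P=\frac{2\,mnps\,\kappa\nu}{\gamma\,w_{\min}} .
\]
Note that $k\le 1/w_{\min}\le P$. The algorithm is given $r$ and the parameters appearing in $P$, but not $k$. Running times count real arithmetic operations, with spectral decompositions charged polynomial cost.

\subsection{Our Results}

\begin{theorem}[Learning from Short Trajectories]\label{thm:main}
Consider an $(s,\kappa,w_{\min})$-well-behaved, $(\gamma,r)$-jointly non-degenerate mixture under general noise. Let $\ell\ge\max(2s+1,\,2r+3)$, and put
\[
h=\ell-2(r+1),\qquad L=\Big\lceil\log_2\Big(1+\frac{r+1}{h}\Big)\Big\rceil .
\]
For $0<\eps,\delta<1$, given
\[
N=P^{O(L)}\,\eps^{-2}\log(2/\delta)
\]
trajectories of length $\ell$, Algorithm~\ref{alg:main} returns an $\eps$-accurate estimate with probability at least $1-\delta$. It runs in time $N\cdot P^{O(1)}$. All implied constants are absolute.
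\end{theorem}

Substituting values for $\ell$ gives the following cases.

\begin{corollary}\label{cor:cases}
Let $0<c\le1$. Up to the factor $\eps^{-2}\log(2/\delta)$, the time and sample complexity are
\begin{enumerate}
\item[(a)] $P^{O(\log(2/c))}$ if $r=s$ and $\ell\ge(2+c)(s+1)$;
\item[(b)] $P^{O(\log(s+1))}$ if $r=s$ and $\ell=2s+3$;
\item[(c)] $P^{O(\log(2/c))}$ if $r+1\le(1-c)s$ and $\ell=2s+1$.
\end{enumerate}
\end{corollary}

In case (c) the trajectories are no longer than those the Ho--Kalman algorithm uses for one system. When $r=s$, that length is out of reach.

\begin{theorem}[Length $2s+1$ Is Too Short]\label{thm:lower}
For all integers $s,K\ge1$ there are $m,n,p,k$ such that the following holds for every sufficiently small $\gamma>0$. There are two mixtures with standard noise, both $(s,1/\gamma,1/k)$-well-behaved and $(\gamma,s)$-jointly non-degenerate, such that
\begin{itemize}
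\item no estimate is $\gamma$-accurate for both, and
\item their trajectories of length $2s+1$ are within total variation distance $\gamma^K$.
\end{itemize}
Hence any algorithm that is $\gamma$-accurate with probability $2/3$ on both needs at least $\gamma^{-K}/3$ trajectories of length $\ell\le2s+1$.
\end{theorem}

\paragraph{Required Trajectory Length:} Take $r=s$. Theorem~\ref{thm:lower} excludes every sample bound of the form $F(m,n,p,k,s)\cdot(\kappa/(\gamma\eps))^{F'(s)}$ at length $2s+1$, while Corollary~\ref{cor:cases}(b) provides one at length $2s+3$. So for each fixed $s$, the least length that allows polynomial learning is $2s+2$ or $2s+3$. When $s$ grows, the infimum of the achievable ratios $\ell/s$ is exactly $2$. We do not settle the length $2s+2$, nor whether the exponent at length $2s+3$ has to grow with $s$.

If one prefers to hide the step $t=0$ and observe $t=1,\dots,\ell$, then Theorem~\ref{thm:main} is unchanged, because $x_1$ is an admissible initial state with $\nu$ replaced by $P^{O(1)}$. Theorem~\ref{thm:lower} then applies to $\ell\le2s$, by discarding the first observation.

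\section{Technical Overview}

For a single system, $y_au_b^\top$ is an unbiased estimate of $X_{a-b}$. Think of it as occupying the window $[b,a]$. Products of such statistics over disjoint windows estimate products of Markov parameters. In \cite{BLMY23b}, three windows covering lags up to $2s$ produce a third moment tensor, which is then decomposed. It is not hard to save a factor of two by decomposing only the lags up to $s$. That approach ends at $3(s+1)$, where three windows stop fitting.

\paragraph{Removing cross terms.} When windows overlap, the output of one window also correlates with the input of another. We get the desired moment plus moments at other lags. Two disjoint windows still give $S=\sum_iw_ig_ig_i^\top$. Since the $g_i$ are linearly independent, \emph{every} function $f$ of the component is a linear function of $g_i$, and it is determined by $v(f)=\sum_iw_if(i)g_i$. Moreover, $M(f)=\sum_iw_if(i)g_ig_i^\top$ tells us how to multiply other functions by $f$. So a quadratic cross term can be evaluated once we know $v$ for both factors. A cubic one can be evaluated once we know $M$ for one factor and $v$ for the other two.

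We place the windows so that all cross terms are of this kind. The spare $h$ steps give $v$ for lags up to $r+h$, and $M$ for lags below $h$. Knowing $v$ up to lag $r+\theta$ gives $v$ up to lag $r+2\theta$. Knowing $M$ below lag $\theta$ gives $M$ below lag $2\theta+h$. Each round can multiply the error by a polynomial factor, so it matters that the range doubles. Advancing one lag at a time would give a bound exponential in $s$.

\paragraph{Hiding behind cross terms.} Without joint non-degeneracy, hard instances are easy to build. Move one component, and cancel the effect on the low-order moments by moving many others. To make the components linearly independent, we give each one a private \emph{label}, which is a Markov parameter of size $\eta$ at lag $s$ on new channels. The labels spoil the cancellation, but only by a relative amount $\eta$. We cancel what is left with a further generation of components, label those, and continue. Every generation shrinks the discrepancy by a factor $\eta$, while the non-degeneracy stays at a fixed power of $\eta$.

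This plan needs the new components to cancel the effect of old labels while lying almost in the kernel of the functionals that read those labels. At length $2s+1$, an identity among cross terms (Lemma~\ref{lem:exchange}) makes that possible.

\section{Related Work}

The closest work is \cite{BLMY23b}, from which we take the model, the assumptions, and the plan of decomposing input-output moments before applying the Ho--Kalman algorithm \cite{HK66,OO19}. The conditions on individual systems go back to \cite{BLMY23a}. Rui and Dahleh \cite{RD24} gave explicit rates, with polylogarithmic dependence on $1/\delta$, by reducing to mixed linear regression. They treat strictly stable systems with one output, and their guarantee uses a length that grows with $\log(1/\eps)$ and with the mixing time. Their later work \cite{RD25} clusters impulse responses estimated from individual trajectories. The tensor of \cite{BLMY23b} has also been applied to streaming data \cite{FMS26}. We know of no earlier improvement to either bound on the trajectory length under the assumptions of \cite{BLMY23b}.

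For mixtures of linear regressions with a scalar response, Cao, Qi and Wang \cite{CQW26} recently obtained polynomial-time density estimation, improving on \cite{DK25}. Our problem is to recover parameters, and our lower bound relies on having several inputs and several outputs.

Under standard noise a trajectory is drawn from a mixture of centered Gaussians, whose moments reveal only symmetrized tensors of the covariances. Ge, Huang and Kakade \cite{GHK15} undo this symmetrization in a smoothed model by first finding the span of the covariances. Our algorithm follows that order of steps, but uses causality to work in the worst case. Generic identifiability of such mixtures is studied in \cite{TCMO22}. Whitening and simultaneous diagonalization are standard \cite{HK13,AGHKT14}, and extending moments by means of multiplication matrices is familiar from symmetric tensor decomposition \cite{BCMT10}. Moment matching is the usual route to lower bounds for mixtures \cite{MV10,HP15}. What we add are the two doubling recursions, and a way to match moments while keeping the components linearly independent.

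\section{Moment Statistics with Overlapping Windows}\label{sec:moments}

In Sections~\ref{sec:moments}--\ref{sec:analysis} we assume the hypotheses of Theorem~\ref{thm:main}. We also assume $\ell\le3s+3$. Longer trajectories can be truncated to this length, and $L=1$ both before and after.

For a function $f$ on $[k]$, write $\avg f=\sum_iw_if(i)$. Let $X_j^{\alpha\beta}$ be the function that sends $i$ to the $(\alpha,\beta)$ entry of $X_j$ for the $i$-th system. We call it an \emph{entry of lag $j$}. The coordinates of $g:i\mapsto g_i$ are the entries of lags $0,\dots,r$. For $e\le3$, output channels $\alpha_1,\dots,\alpha_e$ and input channels $\beta_1,\dots,\beta_e$, define the observable moment
\[
\mu\big((a_1,b_1),\dots,(a_e,b_e)\big)=\E\prod_{l=1}^ey_{a_l}[\alpha_l]\,u_{b_l}[\beta_l],
\]
where the channels are left out of the notation.

\begin{lemma}[Input-Output Moments]\label{lem:perm}
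If the input times $b_1,\dots,b_e$ are distinct, then
\[
\mu\big((a_1,b_1),\dots,(a_e,b_e)\big)=\sum_{\pi}\Big\langle\prod_{l=1}^eX_{a_l-b_{\pi(l)}}^{\alpha_l\beta_{\pi(l)}}\Big\rangle,
\]
where $\pi$ ranges over the permutations of $[e]$.
\end{lemma}
\begin{proof}
Condition on the component. Unrolling \eqref{eq:lds} gives $y_a=\sum_bX_{a-b}u_b+\tilde y_a$, where the sequence $\tilde y$ is independent of the inputs. Expand the product, so that each output factor selects either one input time or its $\tilde y$ term. If some $b_l$ is not selected, then $u_{b_l}$ occurs exactly once and the term has mean zero. Otherwise the $e$ output factors select $b_1,\dots,b_e$ bijectively. The expectation then factors over these times, and $\E\,u_bu_b^\top=I$ gives the stated product.
\end{proof}

We use three placements of the windows.

\begin{lemma}[Window Placements]\label{lem:place}
Let $f_l=X_{j_l}^{\alpha_l\beta_l}$ with $j_l\ge0$. In each case below, all times lie in $\{0,\dots,\ell-1\}$.
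\begin{enumerate}
\item[(a)] If $j_1\le r$ and $j_2\le r+h$, then $\mu\big((j_1,0),(r+1+j_2,r+1)\big)=\avg{f_1f_2}$.
\item[(b)] If $\theta\ge1$, $j_1\le r$ and $r+\theta<j_2\le\min(r+2\theta,\ell-1)$, then
\[
\mu\big((\theta+j_1,\theta),(j_2,0)\big)=\avg{f_1f_2}+\big\langle X_{j_1+\theta}^{\alpha_1\beta_2}X_{j_2-\theta}^{\alpha_2\beta_1}\big\rangle ,
\]
and both lags in the last term are at most $r+\theta$.
\item[(c)] Let $0\le\theta\le r$, $j_1,j_2\le r$ and $j_3<2\theta+h$. Put $b_l=(l-1)(r+1-\theta)$ and $a_l=b_l+j_l$. Then $\mu\big((a_1,b_1),(a_2,b_2),(a_3,b_3)\big)$ equals $\avg{f_1f_2f_3}$ plus five terms of the form $\avg{ff'f''}$. In each of them $f$ is an entry of lag less than $\theta$, and $f',f''$ are entries of lag at most $\ell-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:perm}, and recall that $\ell-1=2r+1+h$. In (a), the last time is at most $2r+1+h$, and the cross term has a factor of lag $j_1-r-1<0$. In (b), we have $\theta+j_1<j_2\le\ell-1$, and the bounds on the lags are immediate. In (c), $a_1,a_2\le2r+1$ and
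\[
a_3\le2(r+1-\theta)+2\theta+h-1=\ell-1 .
\]
If $\pi$ is not the identity, the first index $l$ that it moves has $\pi(l)>l$, and so $l\le2$. The corresponding factor has lag $a_l-b_{\pi(l)}\le r-(r+1-\theta)<\theta$.
\end{proof}

\subsection{Evaluating Cross Terms}

Define
\[
S=\avg{gg^\top},\qquad W=(S^\dagger)^{1/2},\qquad v(f)=\avg{fg},\qquad M(f)=\avg{fgg^\top},\qquad \lambda=w_{\min}\gamma^2 .
\]

\begin{lemma}[Whitening]\label{lem:whiten}
The matrix $S$ has rank $k$, and its nonzero eigenvalues are at least $\lambda$. The vectors $o_i=\sqrt{w_i}\,Wg_i$ are orthonormal. For all functions $f,f',f''$ on $[k]$,
\begin{gather}
Wv(f)=\sum_i\sqrt{w_i}\,f(i)\,o_i,\qquad WM(f)W=\sum_if(i)\,o_io_i^\top,\label{eq:diag}\\
\avg{f'f''}=v(f')^\top W^2v(f''),\label{eq:two}\\
\avg{ff'f''}=v(f')^\top W^2M(f)W^2v(f'').\label{eq:three}
\end{gather}
\end{lemma}
\begin{proof}
Let $G$ have columns $\sqrt{w_i}g_i$. Then $S=GG^\top$, and $\sigma_k(G)\ge\sqrt\lambda$ by joint non-degeneracy. Hence $G^\top S^\dagger G=I_k$, which says that the $o_i$ are orthonormal. Equation \eqref{eq:diag} follows from the definitions, and it implies \eqref{eq:two} and \eqref{eq:three} by orthonormality.
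\end{proof}

\subsection{Norm Bounds}

The following bounds are close to those in \cite{BLMY23a}. We include the short proof.

\begin{claim}\label{claim:bounds}
For every component, $\sigma_n(O_s),\sigma_n(Q_s)\ge1/\kappa$ and $\|O_s\|,\|Q_s\|\le\sqrt s\kappa^2$. For $j,t<\ell$, we have $\|X_j\|\le\kappa^8$, and each coordinate of $y_t$ has $L^{12}$ norm $P^{O(1)}$.
\end{claim}
\begin{proof}
First, $\kappa\sigma_n(O_s)\ge\|O_{2s}\|\ge\|C\|\ge1$. For $j\le s$, the matrix $O_sA^j$ is a submatrix of $O_{2s}$. Thus $\sigma_n(O_s)\|A^j\|\le\kappa\sigma_n(O_s)$, so $\|A^j\|\le\kappa$. This gives $\|O_s\|\le\sqrt s\kappa^2$, and $Q_s$ is handled in the same way. Since $\ell\le6s$, we have $\|A^j\|\le\kappa^6$ for $j\le\ell$. The remaining bounds follow by unrolling \eqref{eq:lds} and using the triangle inequality.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

The first routine fills in the moments that cannot be measured directly. A hat denotes an estimate. Any term containing an entry of negative lag is zero and is dropped.

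\begin{mdframed}
\begin{algorithm}[Complete the Moments]\label{alg:complete}\mbox{}
\begin{description}
\item[Input:] $N$ trajectories of length $\ell$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Estimate every moment $\mu$ with $e\le3$ by a median of means. The case $e=1$ gives $\hat v(1)$.
\item Use Lemma~\ref{lem:place}(a) to form $\hat S$, and $\hat v(f)$ for all entries $f$ of lag at most $r+h$. Symmetrize $\hat S$.
\item Set $\hat W=\phi(\hat S)$, where $\phi(x)=0$ for $x\le\lambda/4$, $\phi(x)=x^{-1/2}$ for $x\ge\lambda/2$, and $\phi$ interpolates linearly in between. Let $k$ be the number of eigenvalues of $\hat S$ above $\lambda/2$.
\item Set $\theta=h$. While $r+\theta<\ell-1$:
\begin{enumerate}
\item For every entry $f$ with lag in $(r+\theta,\min(r+2\theta,\ell-1)]$, compute each coordinate of $\hat v(f)$ from Lemma~\ref{lem:place}(b). Evaluate the cross term by \eqref{eq:two}, using the current estimates.
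\item Replace $\theta$ by $2\theta$.
\end{enumerate}
\item Set $\theta=0$. While $\theta\le r$:
\begin{enumerate}
\item For every entry $f$ with lag in $[\theta,\min(2\theta+h-1,r)]$, compute each coordinate of $\hat M(f)$ from Lemma~\ref{lem:place}(c) with $f_3=f$. Evaluate the cross terms by \eqref{eq:three}, using the current estimates. Symmetrize $\hat M(f)$.
\item Replace $\theta$ by $2\theta+h$.
\end{enumerate}
\end{enumerate}
\item[Output:] $k$, $\hat W$, $\hat v(1)$, all $\hat v(f)$ of lag at most $\ell-1$, and all $\hat M(f)$ of lag at most $r$.
\end{description}
\end{algorithm}
\end{mdframed}

By \eqref{eq:diag}, the matrices $WM(f)W$ share the eigenvectors $o_i$. Once these are known, the value of any function on any component can be read from its vector $v$. This includes the Markov parameters of lag greater than $r$.

\begin{mdframed}
\begin{algorithm}[Learn the Mixture]\label{alg:main}\mbox{}
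\begin{description}
\item[Input:] $N$ trajectories of length $\ell$, and a failure probability $\delta$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Run Algorithm~\ref{alg:complete}, and set $\rho=\gamma/(4k^2\sqrt d)$.
\item Draw a uniformly random unit vector $\zeta\in\R^d$. Form $\hat M(\zeta^\top g)$ by linearity, and let $\hat Y=\hat W\hat M(\zeta^\top g)\hat W$. Accept if the $k$ eigenvalues of $\hat Y$ of largest magnitude, together with $0$, are pairwise at least $\rho$ apart. Try at most $\lceil\log_2(2/\delta)\rceil$ times.
\item Let $\hat o_1,\dots,\hat o_k$ be unit eigenvectors for the accepted eigenvalues. For all entries $f$ of lag at most $2s$, set
\[
\hat w_i=\big(\hat o_i^\top\hat W\hat v(1)\big)^2,\qquad \hat f(i)=\frac{\hat o_i^\top\hat W\hat v(f)}{\hat o_i^\top\hat W\hat v(1)} .
\]
\item For each $i$, run Algorithm~\ref{alg:hk} on the resulting Markov parameters.
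\end{enumerate}
\item[Output:] $\{\hat w_i,\hat A_i,\hat B_i,\hat C_i,\hat D_i\}_{i\in[k]}$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{mdframed}
\begin{algorithm}[Ho--Kalman \cite{HK66}]\label{alg:hk}\mbox{}
\begin{description}
\item[Input:] Estimates $\hat X_0,\dots,\hat X_{2s}$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Form the block matrices $\hat H=(\hat X_{a+b-1})_{a,b\in[s]}$ and $\hat H^+=(\hat X_{a+b})_{a,b\in[s]}$. Let $\hat H_{\rm row}$ and $\hat H_{\rm col}$ be the first block row and first block column of $\hat H$.
\item Let $V_1,V_2$ hold the top $n$ left and right singular vectors of $\hat H$. Put $\hat Z=V_1^\top\hat HV_2$.
\end{enumerate}
\item[Output:] $\hat A=\hat Z^{-1}V_1^\top\hat H^+V_2$, \ $\hat B=\hat Z^{-1}V_1^\top\hat H_{\rm col}$, \ $\hat C=\hat H_{\rm row}V_2$, \ $\hat D=\hat X_0$.
\end{description}
\end{algorithm}
\end{mdframed}

\section{Analysis}\label{sec:analysis}

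We follow the error through the three routines and then prove Theorem~\ref{thm:main}.

\subsection{Recovering the Moments}

\begin{lemma}[Accuracy of the Completion]\label{lem:complete}
Let $0<\eta_1<1$ and $N\ge P^{O(L)}\eta_1^{-2}\log(2/\delta)$. With probability at least $1-\delta/2$, Algorithm~\ref{alg:complete} finds the correct $k$, and every coordinate of its other outputs has error at most $\eta_1$.
\end{lemma}
\begin{proof}
There are $P^{O(1)}$ moments in Step 1. Each is the mean of a product of at most six coordinates, which has variance $P^{O(1)}$ by Claim~\ref{claim:bounds} and H\"older's inequality. By Chebyshev's inequality, an average of $P^{O(1)}\eta_0^{-2}$ samples has error at most $\eta_0$ with probability $3/4$. Take the median of $O(\log(P/\delta))$ such averages. Hoeffding's inequality and a union bound show that, with probability $1-\delta/2$, all moments have error at most $\eta_0$. Assume that this happens.

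Then $\|\hat S-S\|_F\le d\eta_0$, so $k$ is correct if $d\eta_0<\lambda/2$. By Lemma~\ref{lem:whiten}, $W=\phi(S)$. If $x,\hat x$ are eigenvectors of $S,\hat S$ with eigenvalues $a,\hat a$, then
\[
x^\top(\phi(S)-\phi(\hat S))\hat x=(\phi(a)-\phi(\hat a))\,x^\top\hat x,\qquad x^\top(S-\hat S)\hat x=(a-\hat a)\,x^\top\hat x .
\]
The function $\phi$ is $O(\lambda^{-3/2})$-Lipschitz. Summing squares over two eigenbases therefore gives $\|\hat W-W\|_F\le P^{O(1)}\eta_0$.

By Lemma~\ref{lem:place}, each round of Steps 4 and 5 uses only quantities computed before that round. By Lemma~\ref{lem:whiten}, its results would be exact if those quantities were. After $j$ rounds, $\theta=2^jh$ in Step 4 and $\theta=(2^j-1)h$ in Step 5. Both loops stop once $2^jh\ge r+1+h$, so each has at most $L$ rounds.

Every number computed in a round is a signed sum of $P^{O(1)}$ monomials of degree at most $7$ in earlier numbers. The true values of all these numbers are bounded by $P^{O(1)}$, uniformly over the rounds, by Claim~\ref{claim:bounds} and $\|W\|\le\lambda^{-1/2}$. So as long as the largest error is at most $1$, a round multiplies it by at most $P^{O(1)}$. The final error is $P^{O(L)}\eta_0$, and it suffices to take $\eta_0=\eta_1P^{-O(L)}$.
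\end{proof}

\subsection{Recovering the Weights and Markov Parameters}

We use the following form of the Davis--Kahan theorem \cite[Corollary 1]{YWS15}. Let $Y,\hat Y$ be symmetric, and suppose the $j$-th eigenvalue of $Y$ is at distance at least $\rho'>0$ from all its other eigenvalues. Then the $j$-th unit eigenvectors of $Y$ and $\hat Y$ agree, up to sign, within $2^{3/2}\|\hat Y-Y\|/\rho'$.

\begin{lemma}[Separating the Components]\label{lem:separate}
Suppose the conclusion of Lemma~\ref{lem:complete} holds, with $\eta_1\le P^{-c_0}$ for a sufficiently large absolute constant $c_0$. Then with probability at least $1-\delta/2$, the weights and Markov parameters in Step 3 of Algorithm~\ref{alg:main} have error $P^{O(1)}\eta_1$, after reordering.
\end{lemma}
\begin{proof}
Let $Y=\sum_i(\zeta^\top g_i)\,o_io_i^\top$. By \eqref{eq:diag}, $\|\hat Y-Y\|\le P^{O(1)}\eta_1\le\rho/4$ for every unit vector $\zeta$.

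The vectors $g_i$ and $g_i-g_j$, for $i<j$, number at most $k^2$, and each has norm at least $\gamma$. For a fixed $x\neq0$, we have the standard bound $\Pr[\,|\zeta^\top x|\le t\|x\|/\sqrt d\,]\le t$. Take $t=1/(2k^2)$. With probability at least $1/2$, the numbers $0,\zeta^\top g_1,\dots,\zeta^\top g_k$ are pairwise $2\rho$ apart, and then $\zeta$ is accepted by Weyl's inequality. So some trial is accepted with probability at least $1-\delta/2$.

For any accepted $\zeta$, Weyl's inequality shows that the $k$ corresponding eigenvalues of $Y$ are at least $\rho/2$ from each other and from $0$. Since $Y$ has rank at most $k$, its other eigenvalues vanish, and the eigenvectors for these $k$ are the $\pm o_i$. By Davis--Kahan, after reordering, $\hat o_i$ is within $P^{O(1)}\eta_1$ of $\pm o_i$.

Finally, \eqref{eq:diag} gives $o_i^\top Wv(f)=\sqrt{w_i}f(i)$. The formulas in Step 3 are therefore exact for exact inputs, and they do not depend on the sign of $\hat o_i$. The true denominator has magnitude at least $\sqrt{w_{\min}}$, which gives the error bound.
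\end{proof}

\subsection{Recovering the Systems}

Stability of the Ho--Kalman algorithm is well known \cite{OO19}. We prove the Lipschitz form that we need.

\begin{lemma}[Stable Ho--Kalman]\label{lem:hk}
Let $H,H^+$ be the true Hankel matrices of a component. If $\|\hat H-H\|$ and $\|\hat H^+-H^+\|$ are at most $\eta_2\le1/(4\kappa^2)$, then there is an invertible $U$ with
\[
\|A-U^{-1}\hat AU\|,\ \|B-U^{-1}\hat B\|,\ \|C-\hat CU\|\le P^{O(1)}\eta_2 .
\]
\end{lemma}
\begin{proof}
We have $H=O_sQ_s$ and $H^+=O_sAQ_s$, so $\sigma_n(H)\ge\kappa^{-2}$ by Claim~\ref{claim:bounds}. Let $Z=V_1^\top HV_2=(V_1^\top O_s)(Q_sV_2)$. Then $\sigma_n(\hat Z)\ge\kappa^{-2}-\eta_2$ and $\|Z-\hat Z\|\le\eta_2$. Hence both inverses have norm at most $2\kappa^2$, and $\|Z^{-1}-\hat Z^{-1}\|\le4\kappa^4\eta_2$. Put $U=Z^{-1}V_1^\top O_s$, so that $U^{-1}=Q_sV_2$. Both matrices have norm $P^{O(1)}$, and
\[
Z^{-1}V_1^\top H^+V_2=UAU^{-1},\qquad Z^{-1}V_1^\top H_{\rm col}=UB,\qquad H_{\rm row}V_2=CU^{-1}.
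\]
The left-hand sides differ from $\hat A,\hat B,\hat C$ by $P^{O(1)}\eta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:complete}, \ref{lem:separate} and \ref{lem:hk} in turn, with $\eta_1=\eps P^{-c_1}$ for a large absolute constant $c_1$. All lags up to $2s$ are available because $\ell\ge2s+1$. The total failure probability is at most $\delta$. Estimating the moments takes time $N\cdot P^{O(1)}$, and the other steps take time $P^{O(1)}\log(2/\delta)$.
\end{proof}

\section{Lower Bound on the Trajectory Length}

In this section we prove Theorem~\ref{thm:lower}. The noise is standard, $\ell=2s+1$, and $R=4K$. We let a parameter $\eta>0$ tend to zero. All dimensions, and all constants in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $s$ and $R$ but not on $\eta$. Every space of polynomials below is finite-dimensional and carries an arbitrary fixed norm.

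\subsection{Symbols}

Stack the inputs and outputs of a trajectory into vectors $u$ and $y$. Given $u$, the vector $y$ has law $N(Tu,I+\Sigma)$. The blocks of these matrices, for $0\le t,t'\le2s$, are
\[
T_{t,t'}=X_{t-t'},\qquad \Sigma_{t,t'}=\sum_{j=0}^{\min(t,t')}\Gamma_{t-j,t'-j},\qquad\text{where}\quad\Gamma_{t,t'}=CA^t(CA^{t'})^\top .
\]
Introduce a variable $\xi_{\alpha,t}$ for each output channel and time. The \emph{symbol} of the system is the polynomial
\[
q(\xi,u)=\xi^\top Tu+\tfrac12\xi^\top\Sigma\xi=\sum_{j=0}^{2s}\sum_{\alpha,\beta}X_j[\alpha,\beta]\,\chi^j_{\alpha\beta}+\tfrac12\xi^\top\Sigma\xi,
\qquad \chi^j_{\alpha\beta}=\sum_{t=0}^{2s-j}\xi_{\alpha,t+j}\,u_{\beta,t}.
\]
For a given set of channels, let $\cV$ be the span of the $\chi^j_{\alpha\beta}$ and of all quadratic forms in $\xi$. The $\chi^j_{\alpha\beta}$ share no monomials, and $\Gamma\mapsto\Sigma$ is a linear bijection on symmetric matrices. So $X_0(q),\dots,X_{2s}(q)$ and $\Gamma(q)$ are linear coordinates on $\cV$. Adding channels enlarges $\cV$, and a system is extended to unused channels by zeros.

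Two operations on systems will be useful. \emph{Scaling} a system to $(A,\sqrt\eta B,\sqrt\eta C,\eta D)$ multiplies its symbol by $\eta$. The \emph{parallel connection} of two systems has a block diagonal state matrix, sends the input to both, and adds their contributions to the output. Its symbol is the sum of their symbols.

\begin{remark}
At length $s+1$, the law of a single well-behaved system determines $X_0,\dots,X_s$ and the matrix $(\Gamma_{t,t'})_{t,t'\le s}=O_{s+1}O_{s+1}^\top$. This fixes $O_{s+1}$ up to an orthogonal change of basis, and with it $C$, $O_s$ and $O_sA$. We also know $O_sB$ and $D$, so the system is determined, as claimed in the introduction.
\end{remark}

Define $\Phi(q)=\sum_{e=1}^Rq^e/e!$.

\begin{lemma}[Matching Powers of Symbols]\label{lem:tv}
Let $q_0,q_i,q_i'\in\cV$, for $i\in[k]$, depend on $\eta$ and stay bounded, where $q_0$ is the symbol of a system. Consider two uniform mixtures whose components have symbols $q_0+\eta q_i$ and $q_0+\eta q_i'$. If $\sum_i(\Phi(q_i')-\Phi(q_i))=O(\eta^R)$, then their total variation distance is $O(\eta^{R+1})$.
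\end{lemma}
\begin{proof}
For $q\in\cV$ with $I+\Sigma(q)\succ0$, let $\mathsf p_q(u,y)$ be the corresponding Gaussian density. With $\varphi$ the standard Gaussian density,
\[
\int \exp(\xi^\top y)\,\mathsf p_q(u,y)\,dy=\varphi(u)\exp\big(q(\xi,u)+\|\xi\|^2/2\big).
\]
Hence the $e$-th derivative of $x\mapsto\mathsf p_{q_0+xq}$ is $q(-\nabla_y,u)^e\,\mathsf p_{q_0+xq}$. For bounded $q$ and small $x$, the covariance of $(u,y)$ stays in a compact set of positive definite matrices. Each derivative of order at most $R+1$ is then a polynomial with bounded coefficients times such a Gaussian density, so it has bounded $L^1$ norm. Taylor's theorem gives
\[
\mathsf p_{q_0+\eta q}=\mathsf p_{q_0}+\sum_{e=1}^R\frac{\eta^e}{e!}\,q(-\nabla_y,u)^e\,\mathsf p_{q_0}+O(\eta^{R+1})\quad\text{in }L^1 .
\]
Since $q^e$ is homogeneous of degree $2e$, the hypothesis gives $\sum_i((q_i')^e-q_i^e)=O(\eta^R)$ for each $e\le R$. Average the expansion over each mixture and subtract.
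\end{proof}

\subsection{Labels and an Exchange Identity}

A \emph{label} is a linear functional on $\cV$ of the form
\[
\Lambda(q)=X_s(q)[\alpha,\beta]+X_s(q)[\alpha',\beta'],\qquad\alpha\ne\alpha',\quad\beta\ne\beta' .
\]
Its two positions $(\alpha,\beta)$ and $(\alpha',\beta')$ are called \emph{marked}. Fix a family of labels that use pairwise disjoint channels, and let $\cU\subseteq\cV$ be their common kernel. A product of spaces of polynomials means the span of the products of their elements.

The next lemma is the only place where the value of $\ell$ matters.

\begin{lemma}[Exchange]\label{lem:exchange}
For every $e\ge1$ we have $\cV^e=\cV\cdot\cU^{e-1}$.
\end{lemma}
\begin{proof}
By induction it is enough to show that $\cV^2\subseteq\cV\cdot\cU$. The space $\cU$ contains all quadratic forms in $\xi$. It also contains $\chi^j_{\alpha\beta}$, unless $j=s$ and $(\alpha,\beta)$ is marked. So we only have to treat products of two of these exceptional generators.

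Put $\xi_\alpha(x)=\sum_t\xi_{\alpha,t}x^{2s-t}$ and $u_\beta(x)=\sum_tu_{\beta,t}x^t$. For $0\le j\le2s$, the coefficient of $x^{2s-j}$ in $\xi_\alpha u_\beta$ is $\chi^j_{\alpha\beta}$. Comparing the coefficients of $x^{2s}$ in $(\xi_\alpha u_\beta)(\xi_{\alpha'}u_{\beta'})=(\xi_\alpha u_{\beta'})(\xi_{\alpha'}u_\beta)$ gives
\begin{equation}\label{eq:exchange}
\sum_{j=0}^{2s}\chi^j_{\alpha\beta}\,\chi^{2s-j}_{\alpha'\beta'}=\sum_{j=0}^{2s}\chi^j_{\alpha\beta'}\,\chi^{2s-j}_{\alpha'\beta}.
\end{equation}
Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be any two distinct marked positions. A channel lies in at most one marked position, so $(\alpha,\beta')$ and $(\alpha',\beta)$ are unmarked. Thus every term of \eqref{eq:exchange} other than $\chi^s_{\alpha\beta}\chi^s_{\alpha'\beta'}$ lies in $\cU^2$, and this term must lie in $\cU^2$ too.

It remains to treat a square $(\chi^s_{\alpha\beta})^2$. Let $(\alpha',\beta')$ be the other position of the same label. Then $\chi^s_{\alpha\beta}-\chi^s_{\alpha'\beta'}\in\cU$, and
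\[
(\chi^s_{\alpha\beta})^2=\chi^s_{\alpha\beta}\,(\chi^s_{\alpha\beta}-\chi^s_{\alpha'\beta'})+\chi^s_{\alpha\beta}\chi^s_{\alpha'\beta'}\in\cV\cdot\cU.\qedhere
\]
\end{proof}

Let $\cW=\cV\oplus\cV^2\oplus\dots\oplus\cV^R$, so that $\Phi$ maps $\cV$ into $\cW$. Its derivative at $c$ in direction $\Delta$ is $\Phi'(c)\Delta=\Delta\sum_{e=0}^{R-1}c^e/e!$. We now show that any discrepancy in $\cW$ can be cancelled to first order by moving points that lie in $\cU$.

\begin{lemma}[Cancellation]\label{lem:cancel}
Every nonempty relatively open set $\mathcal O\subseteq\cU$ contains finitely many points $c_i$ such that the linear map $(\Delta_i)_i\mapsto\sum_i\Phi'(c_i)\Delta_i$, with each $\Delta_i\in\cV$, is onto $\cW$.
\end{lemma}
\begin{proof}
Suppose a linear functional on $\cW$ vanishes on $\Phi'(c)\Delta$ for all $c\in\mathcal O$ and $\Delta\in\cV$. Its value is a polynomial in $c$, so it vanishes for all $c\in\cU$, and so does each homogeneous part. The functional therefore kills $\Delta c^{e-1}$ for $1\le e\le R$. By polarization it kills $\cV\cdot\cU^{e-1}$, which is $\cV^e$ by Lemma~\ref{lem:exchange}. So the functional is zero, and the vectors $\Phi'(c)\Delta$ span $\cW$. Choose a finite spanning subset.
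\end{proof}

\subsection{Realizing Symbols by Systems}\label{sec:realize}

We need to turn symbols into observable and controllable systems. Fix a set of channels with $m_0$ outputs, and let $q\in\cV$ have $\Gamma(q)\succ0$.

On $(\R^{m_0})^{\ell}$, with blocks numbered from $0$, let $\Pi$ select block $0$ and let $J$ be the shift for which $\Pi J^t$ selects block $t$. Let $F=\Gamma(q)^{1/2}$, and let $\mathbf X$ have block rows $X_1(q),\dots,X_{2s}(q),0$. The \emph{core} system is
\[
A=F^{-1}JF,\qquad B=F^{-1}\mathbf X,\qquad C=\Pi F,\qquad D=X_0(q).
\]
Here $CA^t$ is block row $t$ of $F$, and $CA^{j-1}B=X_j(q)$ for $1\le j\le2s$. So the core has symbol $q$.

Now take a label on new channels, with first position $(\alpha,\beta)$. Its \emph{delay line} is an $s$-dimensional shift register that reads input $\beta$ and writes to output $\alpha$ with gain $\eta$. The only nonzero entry among its Markov parameters is $X_s[\alpha,\beta]=\eta$. Connect the core and the delay line in parallel, giving state dimension $n_0=\ell m_0+s$. Finally add $n_0$ new \emph{auxiliary} inputs and $n_0$ new auxiliary outputs, by appending $\eta I$ to the columns of $B$ and to the rows of $C$. We call the result the \emph{active block} for $q$ and this label. It has two properties.
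\begin{enumerate}
\item[(i)] Its matrices, and hence its symbol, are smooth in $(q,\eta)$ for $\Gamma(q)\succ0$ and $\eta\in\R$. At $\eta=0$ its symbol is $q$.
\item[(ii)] Its Markov parameters between the original channels are those of $q$. Its own label takes the value $\eta$ on it, and any label on channels that it does not use takes the value $0$.
\end{enumerate}
The \emph{idle block} has the same state dimension and the same auxiliary channels. All its entries are zero apart from the two copies of $\eta I$. Its symbol involves only auxiliary channels and vanishes at $\eta=0$.

\subsection{Building the Two Mixtures}

There are $R$ generations of components, numbered $\tau=0,\dots,R-1$. We first choose the data that do not depend on $\eta$.

Generation $\tau$ starts from a set of channels $\cC_\tau$, with spaces $\cV_\tau$ and $\cW_\tau$. Let $\cU_\tau\subseteq\cV_\tau$ be the common kernel of the labels of earlier generations. The generation has a finite index set $I_\tau$ and a \emph{center} $c_i\in\cU_\tau$ for each $i\in I_\tau$.
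\begin{itemize}
\item $\cC_0$ has one input and one output, both numbered $1$. We take $I_0=\{1\}$, and let $c_1$ have $X_0=1$, all other $X_j=0$, and $\Gamma=I$.
\item For $\tau\ge1$, the centers come from Lemma~\ref{lem:cancel}, applied to the nonempty open set
\[
\mathcal O_\tau=\{q\in\cU_\tau:\ \Gamma(q)\succ0,\ X_0(q)[1,1]<0\}.
\]
\end{itemize}
To form $\cC_{\tau+1}$, add new channels for one label $\Lambda_i$ per $i\in I_\tau$, and one set of auxiliary channels shared by the whole generation. Let $\iota_\tau(\eta)$ be the symbol of this generation's idle block. For $i\in I_\tau$ and $q\in\cV_\tau$ near $c_i$, define
\[
\psi_i(q,\eta)=(\text{symbol of the active block for $q$ and $\Lambda_i$})-\iota_\tau(\eta)\ \in\ \cV_{\tau+1}.
\]
By (i), $\psi_i$ is smooth and $\psi_i(q,0)=q$. Number all the indices $1,\dots,k$.

\begin{lemma}[Shrinking the Discrepancy]\label{lem:cascade}
For small $\eta$ there are $\Delta_i\in\cV_\tau$, for each $\tau$ and $i\in I_\tau$, with $\Delta_1=\eta^2\chi^0_{11}$ and all $\Delta_i=O(\eta^2)$, such that $q_i=\psi_i(c_i,\eta)$ and $q_i'=\psi_i(c_i+\Delta_i,\eta)$ satisfy
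\[
\sum_{i=1}^k\big(\Phi(q_i')-\Phi(q_i)\big)=O(\eta^{R+1}).
\]
\end{lemma}
\begin{proof}
Let $E_\tau\in\cW_\tau$ be the part of this sum that comes from generations $0,\dots,\tau-1$. We show by induction that $E_\tau=O(\eta^{\tau+1})$. For $\tau=1$ this follows from smoothness and the choice of $\Delta_1$.

Suppose it holds for some $1\le\tau<R$. Using a fixed right inverse of the map in Lemma~\ref{lem:cancel}, choose $\Delta_i=O(\eta^{\tau+1})$, for $i\in I_\tau$, with
\[
\sum_{i\in I_\tau}\Phi'(c_i)\Delta_i=-E_\tau .
\]
For small $\eta$ we still have $\Gamma(c_i+\Delta_i)\succ0$. The map $(q,\eta)\mapsto\Phi(\psi_i(q,\eta))$ is smooth, and its derivative in $q$ at $(c_i,0)$ is $\Phi'(c_i)$. Integrating its derivative along the segment from $c_i$ to $c_i+\Delta_i$, with $\eta$ fixed, gives
\[
\Phi(q_i')-\Phi(q_i)=\Phi'(c_i)\Delta_i+O\big((\eta+\|\Delta_i\|)\,\|\Delta_i\|\big).
\]
Summing over $I_\tau$, the linear terms cancel $E_\tau$ and leave $E_{\tau+1}=O(\eta^{\tau+2})$. The full sum is $E_R$.
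\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i\in I_\tau$, build component $i$ of the first mixture as follows. Connect in parallel the active block for $c_i$ and $\Lambda_i$ with the idle blocks of all other generations. Scale the result by $\eta$. Then connect in parallel the scalar system $(0,1,1,0)$, placed on one further input and output that are the same for all components. The second mixture is built in the same way from $c_i+\Delta_i$. All weights are $1/k$.

All components have the same dimensions $m,n,p$, and these do not depend on $\eta$. Set $\gamma=\eta^4$ and take $\eta$ small.

\emph{The laws are close.} Let $q_0$ be the symbol of the scalar system plus $\eta\sum_\tau\iota_\tau(\eta)$. The components have symbols $q_0+\eta q_i$ and $q_0+\eta q_i'$. By Lemmas~\ref{lem:tv} and~\ref{lem:cascade}, the total variation distance is $O(\eta^{R+1})$, which is at most $\eta^R=\gamma^K$.

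\emph{The components are well-behaved.} All system matrices have norm $O(1)$, and so do $O_{2s}$ and $Q_{2s}$. The scalar system ensures $\|B\|,\|C\|\ge1$. To bound $\sigma_n(C)$, set aside this decoupled system and undo the scaling. Write the state as $x=(x^{(0)},\dots,x^{(R-1)})$, with block $\tau$ active. The auxiliary outputs of generation $\tau$ read exactly $\eta x^{(\tau)}$. Those of any other generation $\tau'$ read $\eta x^{(\tau')}+O(\|x^{(\tau)}\|)$. Hence $\|x\|=O(\eta^{-2}\|Cx\|)$. Restoring the scaling gives $\sigma_n(O_s)\ge\sigma_n(C)=\Omega(\eta^{5/2})$. The same argument for $B^\top$ gives $\sigma_n(Q_s)=\Omega(\eta^{5/2})$. So Definition~\ref{def:well} holds with $\kappa=\eta^{-4}=1/\gamma$.

\emph{The mixtures are jointly non-degenerate.} Every label vanishes on $q_0$ and on the idle symbols. Property (ii), together with $c_i\in\cU_\tau$ and $\Delta_i=O(\eta^2)$, gives
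\[
\Lambda_j(q_i)=\eta\,\mathbf 1[i=j],\qquad \Lambda_j(q_i')=\eta\,\mathbf 1[i=j]+O(\eta^2).
\]
In either mixture, the $k\times k$ matrix of label values on the components is therefore $\eta^2(I+O(\eta))$. The labels read disjoint pairs of entries of $X_s$, so the linear map taking $g_i$ to its vector of label values has norm $\sqrt2$. It follows that $\|\sum_ia_ig_i\|\ge\eta^2\|a\|/2\ge\gamma\|a\|$ for all $a\in\R^k$.

\emph{The parameters are far apart.} For $i\ne1$, the entry $D_i[1,1]$ is negative in both mixtures, by the choice of $\mathcal O_\tau$. So $\max_iD_i[1,1]$ equals $\eta$ in the first mixture and $\eta+\eta^3$ in the second. A $\gamma$-accurate estimate determines this maximum to within $\eta^4<\eta^3/2$. No estimate is therefore $\gamma$-accurate for both.

An algorithm that succeeds on both mixtures with probability $2/3$ thus distinguishes them with advantage $1/3$. With $N$ trajectories the advantage is at most $N\gamma^K$, so $N\ge\gamma^{-K}/3$.
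\end{proof}

\begin{remark}[Linearly Independent Covariances]
In this construction each component is a centered Gaussian in $(u,y)$ with bounded condition number, and its covariance contains $X_0,\dots,X_s$ as blocks. So robust linear independence of the \emph{covariances} does not give polynomial sample complexity for learning the parameters of a Gaussian mixture. This is in contrast with linear independence of the \emph{means} of spherical Gaussians \cite{HK13}, and with smoothed covariances \cite{GHK15}.
\end{remark}

\begin{thebibliography}{AGHKT14}

\bibitem[AGHKT14]{AGHKT14} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 15:2773--2832, 2014.

\bibitem[BCMT10]{BCMT10} J.~Brachat, P.~Comon, B.~Mourrain and E.~Tsigaridas. Symmetric tensor decomposition. \emph{Linear Algebra and its Applications}, 433:1851--1872, 2010.

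\bibitem[BLMY23a]{BLMY23a} A.~Bakshi, A.~Liu, A.~Moitra and M.~Yau. A new approach to learning linear dynamical systems. \emph{STOC}, 2023.

\bibitem[BLMY23b]{BLMY23b} A.~Bakshi, A.~Liu, A.~Moitra and M.~Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. \emph{ICML}, 2023. arXiv:2307.06538.

\bibitem[CP22]{CP22} Y.~Chen and H.~V. Poor. Learning mixtures of linear dynamical systems. \emph{ICML}, 2022.

\bibitem[CQW26]{CQW26} Y.~Cao, H.~Qi and H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

\bibitem[DK25]{DK25} I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. \emph{FOCS}, 2025.

\bibitem[FMS26]{FMS26} R.~Fujiwara, Y.~Matsubara and Y.~Sakurai. Modeling dynamic mixtures of time-delay systems from streaming time series. arXiv:2605.26191.

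\bibitem[GHK15]{GHK15} R.~Ge, Q.~Huang and S.~M. Kakade. Learning mixtures of Gaussians in high dimensions. \emph{STOC}, 2015.

\bibitem[HK66]{HK66} B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14:545--548, 1966.

\bibitem[HK13]{HK13} D.~Hsu and S.~M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. \emph{ITCS}, 2013.

\bibitem[HP15]{HP15} M.~Hardt and E.~Price. Tight bounds for learning a mixture of two Gaussians. \emph{STOC}, 2015.

\bibitem[MV10]{MV10} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.

\bibitem[OO19]{OO19} S.~Oymak and N.~Ozay. Non-asymptotic identification of LTI systems from a single trajectory. \emph{American Control Conference}, 2019.

\bibitem[RD24]{RD24} M.~Rui and M.~A. Dahleh. Finite sample analysis of tensor decomposition for learning mixtures of linear systems. arXiv:2412.10615.

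\bibitem[RD25]{RD25} M.~Rui and M.~A. Dahleh. Learning clusters of partially observed linear dynamical systems. arXiv:2507.17638.

\bibitem[TCMO22]{TCMO22} A.~Taveira Blomenhofer, A.~Casarotti, M.~Micha{\l}ek and A.~Oneto. Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. arXiv:2204.09356.

\bibitem[YWS15]{YWS15} Y.~Yu, T.~Wang and R.~J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102:315--323, 2015.

\end{thebibliography}

\end{document}
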